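# A Sharp Stepsize Threshold for Decentralized Landing on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for decentralized methods on the Stiefel manifold with one communication round per iteration typically need stepsizes that shrink with the number $n$ of nodes. For the landing algorithm PLADOS, Li and Hu use a stepsize cap of order $(1-\lambda)^2/\sqrt n$, where $\lambda$ bounds the second singular value of the mixing matrix. We determine how far this cap can be raised for the schedule $\alpha_0/\sqrt{k+1}$. We assume a common feasible starting point and losses whose first two derivatives are bounded on a spectral ball.

The answer changes at $\lambda=12/13$. Below this value, the cap can be independent of $n$. For $12/13+n^{-c}\le\lambda\le1-n^{-c}$, with $c>0$ a small constant, the optimal cap is $\Theta(\sqrt{(1-\lambda)/\log n})$ on every Stiefel manifold of positive dimension. Beyond it, we construct runs that start in exact consensus and lose it permanently.

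On the circle, failure is also robust. For every landing coefficient in $(0,1)$ and every sufficiently small $\alpha_0$, there is an open set of PCA instances on which the method, with exact gradients, converges to a nonstationary point. The spectral gap of these instances is bounded below independently of $\alpha_0$.

## 1 Introduction

Principal component analysis (PCA) and other learning tasks with orthogonality constraints lead a network of $n$ nodes to the problem
$$
\min_{X\in\mathrm{St}(p,r)}f(X)=\frac1n\sum_{i=1}^nf_i(X),\qquad \mathrm{St}(p,r)=\{X\in\mathbb R^{p\times r}:X^\top X=I\}.
$$
PLADOS (Li and Hu, 2026) solves it without retractions. Each node applies a fixed cubic map to its matrix, averages once with its neighbors, and takes a stochastic gradient step. The gradient stepsize is the only parameter left to choose.

The analysis of Li and Hu keeps the stacked iterate within distance $O(1-\lambda)$ of the feasible consensus set. The stacked gradient can have norm of order $\sqrt n$, so their stepsize is at most of order $(1-\lambda)^2/\sqrt n$. In Euclidean space, by contrast, smoothness and the spectral gap determine a valid stepsize for networks of every size.

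We ask whether the dependence on $n$ belongs to the algorithm or to its analysis. The factor $\sqrt n$ can always be reduced to $\sqrt{\log n}$, and it disappears for $\lambda<12/13$. For each fixed $\lambda\in(12/13,1)$, the factor $\sqrt{\log n}$ is necessary. Heterogeneous gradients can move a small part of the network far around the manifold before communication corrects it. The landing map can then hold a node on the wrong side forever.

### 1.1 Related Work

**Decentralized optimization in Euclidean space.** Decentralized SGD converges under stepsize restrictions expressed through smoothness and mixing constants (Koloskova et al., 2020). The time scale $\log n/(1-\lambda)$ appears in the nodewise disagreement bounds of Duchi et al. (2012). There it affects the rate, whereas here it determines whether the method converges.

**Stepsize conditions on manifolds.** DRSGD (Chen et al., 2021) permits stepsizes independent of $n$ by using at least $\log(2\sqrt n)/\log(1/\lambda)$ communication rounds per iteration. Hu and Deng (2024) show that one round suffices when the stacked update is small. The safe stepsize for the landing method DRFGT (Sun et al., 2024) contains the factor $(1-\lambda)^2/\sqrt n$. Nguyen and Uribe (2026) allow large initial steps in an intrinsic method, assuming that all iterates remain in a geodesically convex set. These are sufficient conditions. We know of no earlier published proof that a dependence on $n$ is necessary at a fixed spectral gap.

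**Obstructions to consensus.** Stable twisted states on cycles are classical (Wiley et al., 2006), and Markdahl (2018) gives geometric obstructions to almost-global synchronization. Sidorenko and Thunberg (2026) construct rotating attractors on directed graphs. These works concern initial states away from consensus. Our runs begin in exact consensus, so the objectives must create the obstruction through arbitrarily small steps.

We also draw on three established ideas: pinning in discrete bistable systems (Keener, 1987), passage through a saddle-node bottleneck (Pomeau and Manneville, 1980), and invariant convex sets in consensus (Moreau, 2005).

*Table 1: Stepsize conditions at fixed problem constants.*

| Analysis | Mixing rounds per iteration | Stepsize cap | Optimal order in $n$ proved |
|---|---|---|---|
| DRSGD | grows like $\log n$ | independent of $n$ | not applicable |
| DRFGT | 1 | $O((1-\lambda)^2/\sqrt n)$ | no |
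| PLADOS, Li and Hu | 1 | $O((1-\lambda)^2/\sqrt n)$ | no |
| **PLADOS, fixed $\lambda<12/13$** | 1 | $\Theta(1)$ | yes |
| **PLADOS, fixed $\lambda\in(12/13,1)$** | 1 | $\Theta(1/\sqrt{\log n})$ | yes |

*The last two rows use the assumptions and schedule of Section 2.*

### 1.2 Contributions

All three results concern the schedule $\alpha_0/\sqrt{k+1}$ and a common feasible starting point.

- **A limit on the stepsize.** For $12/13+n^{-c}\le\lambda\le1-n^{-c}$, an initial step of order $\sqrt{(1-\lambda)/\log n}$ can trap a node permanently. This happens with exact gradients of quadratic polynomials. Bounded noise at one node turns it into a failure of stationarity.

- **Matching convergence guarantees.** For losses with bounded first and second derivatives on a spectral ball, a small multiple of the same step is safe on every network. For $\lambda<12/13$, a step independent of $n$ is safe.

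- **A robust failure for PCA.** On $\mathrm{St}(2,1)$, for each landing coefficient in $(0,1)$, no positive cap depending only on the spectral gap and the size of the data guarantees convergence to a stationary point. The failure occurs with exact gradients on an open set of covariance matrices.

## 2 Problem Formulation and Safe Stepsizes

Fix $p\ge2$ and $1\le r\le p$. For a stack $\mathbf X=(X_1,\dots,X_n)$, let $\widehat X$ be its average and $\bar X$ a nearest point to $\widehat X$ in $\mathrm{St}=\mathrm{St}(p,r)$, with ties resolved measurably. Write
$$
d(\mathbf X)^2=\sum_i\|X_i-\bar X\|^2,\qquad P_XU=U-X\operatorname{sym}(X^\top U).
$$
For feasible $X$, we have $\operatorname{grad}f(X)=P_X\nabla f(X)$. Unmarked matrix norms are Frobenius norms, and $\|\cdot\|_2$ and $\|\cdot\|_*$ are the spectral and nuclear norms. Outside Appendix D, the positive constants $c,C$ depend at most on $p,r$ and may change between occurrences.

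### 2.1 Assumptions

Let $\mathcal B=\{X:\|X\|_2\le1.1\}$.

**Assumption 2.1 (Losses and sampling).** We have $f_i=\mathbb EF_i(\cdot;\zeta)$, and each sample loss is $C^2$ near $\mathcal B$. On $\mathcal B$,
$$
\|\nabla F_i\|\le1,\qquad\|\nabla^2F_i\|_{\rm op}\le1,\qquad\mathbb E\|\nabla F_i-\nabla f_i\|^2\le\sigma^2.
$$
Each node draws $b$ samples per iteration, and all samples are independent.

The unit bounds are a normalization, since scaling the losses is equivalent to scaling the stepsize. Li and Hu assume regularity only on a tube around the manifold. We use a ball because individual nodes can leave the tube under larger steps. Our counterexamples satisfy their regularity, oracle and heterogeneity assumptions as well.

**Assumption 2.2 (Network).** There are $n\ge2$ nodes. The matrix $W$ is symmetric, nonnegative and doubly stochastic, with $\sigma_2(W)=\|W-\mathbf 1\mathbf 1^\top/n\|_2\le\lambda<1$. We write $\delta=1-\lambda$.

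**Assumption 2.3 (Initialization).** All nodes start at the same point of $\mathrm{St}$.

### 2.2 The algorithm and its optimal cap

The landing map, which goes back to Ablin and Peyré (2022), is $\phi_\gamma(X)=X-\gamma X(X^\top X-I)$. PLADOS uses $\phi=\phi_{1/3}$ and iterates
$$
X_{i,k+1}=\sum_jw_{ij}\phi(X_{j,k})-\alpha_kS_{i,k},\qquad\alpha_k=\frac{\alpha_0}{\sqrt{k+1}}.\tag{1}
$$
Here $S_{i,k}$ is $P_{X_{i,k}}$ applied to the local mini-batch gradient at $X_{i,k}$. We write $\Phi$ for the blockwise landing map. For $\alpha_0\le1/20$, all iterates stay in $\mathcal B$ (Appendix A).

Call $\alpha_0$ *safe* for $(n,\lambda)$ if every instance satisfying Assumptions 2.1–2.3 obeys
$$
\lim_{K\to\infty}\ \min_{k<K}\mathbb E\|\operatorname{grad}f(\bar X_k)\|^2=0.
$$
The *optimal cap* $\alpha^\star(n,\lambda)$ is the supremum of those $\bar\alpha\le1/20$ for which every $\alpha_0\in(0,\bar\alpha]$ is safe. Safety requires no rate. An upper bound on $\alpha^\star$ therefore limits every convergence theorem for (1) on this class, whatever its constants.

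## 3 Convergence Analysis

We first give two estimates for the landing map and use them to prove convergence with larger steps. We then state the matching obstruction. Appendices A–C contain the proofs.

### 3.1 The landing map away from consensus

**Lemma 3.1 (Global secant bound).** For $X\in\mathcal B$ and $Q\in\mathrm{St}$,
$$
\|\phi(X)-Q\|\le\tfrac{13}{12}\|X-Q\|,
$$
with equality at $X=-Q/2$.

When $\lambda<12/13$, communication outweighs this expansion, even if some nodes are far from the rest. For larger $\lambda$, we control every node separately. Define
$$
\nu(X)=\|X^\top X-I\|_*,\qquad h_Q(X)=\|X-Q\|^2+\nu(X).
$$

**Lemma 3.2 (Convex landing potential).** For $Q\in\mathrm{St}$, the function $h_Q$ is convex. If $X\in\mathcal B$ and $h_Q(X)\le1/4$, then
$$
h_Q(\phi(X))\le h_Q(X)-\|\phi(X)-X\|,\qquad\nu(\phi(X))\le\tfrac23\nu(X).
$$

By convexity, averaging cannot increase the largest value of $h_Q$. The first inequality bounds the accumulated landing displacement by a quantity quadratic in the disagreement, however long mixing takes.

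### 3.2 Disagreement and descent

Put $\mu=1-13\lambda/12$ and $\tau=\log n/\delta$. With $c$ sufficiently small, consider two regimes:

- **(I)** $\lambda<12/13$ and $\alpha_0\le c\mu^2$. Set $\Gamma=\mu^{-3/2}$.
- **(II)** $\lambda<1$ and $\alpha_0\le c/\sqrt\tau$. Set $\Gamma=\tau$.

**Lemma 3.3 (Pathwise disagreement).** Under Assumptions 2.1–2.3, in either regime, every run satisfies $d(\mathbf X_k)/\sqrt n\le C\Gamma\alpha_k$. This quantity is also at most $C\alpha_0/\mu$ in regime (I) and at most $C\alpha_0\sqrt\tau$ in regime (II).

**Theorem 3.4 (Convergence with larger steps).** Under Assumptions 2.1–2.3, in either regime,
$$
\min_{k<K}\mathbb E\|\operatorname{grad}f(\bar X_k)\|^2\le\frac C{\sqrt K}\left(\frac{f(\bar X_0)-\min_{\rm St}f}{\alpha_0}+\frac{\alpha_0\sigma^2(1+\log K)}{nb}+\Gamma^4\alpha_0^2\right).
$$

The sampling term keeps the factor $1/(nb)$ obtained by Li and Hu. Regime (I) also applies to a power $W^t$. Thus $\lceil1/\delta\rceil$ mixing rounds per iteration permit a stepsize independent of both $n$ and $\lambda$.

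### 3.3 The obstruction and the sharp cap

**Theorem 3.5 (Permanent trapping).** Let $12/13<\lambda<1$, $\delta'=\min\{\delta,\lambda-12/13\}$ and $0<\alpha_0\le1/20$. Suppose
$$
\log n\ge C\left(\frac{\delta}{\alpha_0^2}+\log\frac1{\alpha_0\delta'}\right).\tag{2}
$$
There are instances satisfying Assumptions 2.1–2.3 with the following properties.

**(a)** Gradients are exact, the $f_i$ are polynomials of degree at most two, and the starting point $Q$ minimizes $f$ on $\mathrm{St}$. We have $\bar X_k=Q$ for all $k$, but
$$
\|X_{1,k}-\bar X_k\|\ge3/2\qquad\text{for all }k\ge C/\alpha_0^2.
$$

**(b)** Given any batch size $b$, the loss of node 1 can be replaced by a stochastic loss so that $\operatorname{grad}f(Q)\ne0$, while the entire run coincides with that in (a) with probability at least $1/2$. In particular, $\inf_k\mathbb E\|\operatorname{grad}f(\bar X_k)\|^2>0$.

**Corollary 3.6 (Sharp threshold).** If $\lambda<12/13$, then $\alpha^\star(n,\lambda)\ge c(12/13-\lambda)^2$ for all $n$. If $12/13+n^{-c}\le\lambda\le1-n^{-c}$, then
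$$
c\sqrt{\frac{1-\lambda}{\log n}}\le\alpha^\star(n,\lambda)\le C\sqrt{\frac{1-\lambda}{\log n}}.
$$

The second statement is uniform in $\lambda$ over the stated range. It identifies the dependence on the spectral gap as well as on $n$.

## 4 Examples

### 4.1 A trapped node

The network in Theorem 3.5 has a large bulk, two arms that narrow geometrically, and one node attached to both tips. The objectives rotate the arms in opposite directions around a circle in the manifold. After $\Theta(\alpha_0^{-2})$ iterations, both tips reach the antipode. Under (2), the bulk has had almost no effect on them by then.

The last node has self-weight $12/13$. By symmetry it moves along a diameter, with coordinate
$$
x_{k+1}=\tfrac{12}{13}\phi(x_k)+\tfrac1{13}u_k-\alpha_k(1-x_k^2),\tag{3}
$$
where $u_k$ is the average message from the tips. An input close to $-1$ drives it from $1$ to below $-1/2$. Even the input $+1$ cannot bring it back, because $\frac{12}{13}\phi(-\frac12)+\frac1{13}=-\frac12$. This identity is the equality case of Lemma 3.1.

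### 4.2 Decentralized PCA

The preceding example uses an exact symmetry and a particular self-weight. The next one survives perturbations of the data and works for every landing coefficient in $(0,1)$.

**Theorem 4.1 (Robust failure on the circle).** For each $\gamma\in(0,1)$ there is $\lambda_\gamma<1$ with the following property. For every sufficiently small $\alpha_0>0$, there are a network satisfying Assumption 2.2 with $\lambda=\lambda_\gamma$ and a nonempty open set of tuples $(\Sigma_1,\dots,\Sigma_n)$ of symmetric $2\times2$ matrices, with $0\prec\Sigma_i\prec2I$, such that the following holds. Take
$$
f_i(X)=-\tfrac12X^\top\Sigma_iX,\qquad X_{i,0}=(1,0)^\top.
$$
Then iteration (1), with $\phi_\gamma$ and exact gradients, converges to a stack $\mathbf X_\infty$ with $d(\mathbf X_\infty)>0$ and $\operatorname{grad}f(\bar X_\infty)\ne0$.

Two chains of nodes produce temporary rotations, one later than the other. An average of their messages with a fixed reference travels once around the origin. This winds a path of nodes around the circle, and the winding remains after the chains return to rest. Appendix D gives the proof, which does not optimize $n$.

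## 5 Conclusion

For the square-root schedule and the class in Section 2, the optimal stepsize cap of PLADOS has constant order for fixed $\lambda<12/13$. It has order $1/\sqrt{\log n}$ for fixed $\lambda\in(12/13,1)$. Starting in consensus and letting the steps vanish does not remove the restriction.

These are worst-case statements about exact convergence. The networks are large and weighted, and the stationarity residual is small: it has order $\alpha_0^2/(nb)$ in Theorem 3.5(b). We do not settle the endpoint $\lambda=12/13$ or the optimal cap for horizon-dependent constant steps.

## AI Use Statement

This paper, including its proofs, was produced by an AI system.

## Reproducibility Statement

The constructions and proofs are in Appendices A–D. No claim rests on a numerical experiment.

## A Geometric estimates

The map $\phi$ preserves singular vectors and acts on singular values by $\phi(s)=s(4-s^2)/3$. This function increases on $[0,1.1]$, and $\phi(1.1)<1.03$. We also have
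$$
\phi(s)-1=(s-1)\Big(1-\frac{s(s+1)}3\Big),\qquad\phi(s)+1=(s+1)\Big(1+\frac{s(1-s)}3\Big).\tag{4}
$$
On $[0,1.1]$, the last factors in these identities lie in $[0,1]$ and $[0,13/12]$, respectively. The first of them is at most $1/2$ for $s\ge0.85$.

The operator $P_X$ is self-adjoint, and $\langle U,P_XU\rangle=\|U\|^2-\|\operatorname{sym}(X^\top U)\|^2$. Hence $\|P_X\|_{\rm op}\le1$ on $\mathcal B$, and $\|S_{i,k}\|\le1$. Since $1.03+1/20<1.1$, the ball is invariant under (1).

*Proof of Lemma 3.1.* Take a singular value decomposition $X=\sum_{a=1}^rs_au_av_a^\top$ and put $c_a=u_a^\top Qv_a\in[-1,1]$. Then
$$
\|X-Q\|^2=\sum_a\Big[\frac{1+c_a}2(s_a-1)^2+\frac{1-c_a}2(s_a+1)^2\Big].
$$
The same formula holds for $\phi(X)$, with $\phi(s_a)$ in place of $s_a$. Apply (4) termwise. Equality at $-Q/2$ follows from $\phi(-Q/2)=-5Q/8$. ∎

*Proof of Lemma 3.2.* For symmetric $A$, we have $\|A\|_*=2\operatorname{tr}A_+-\operatorname{tr}A$. Therefore
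$$
h_Q(X)=2r-2\langle Q,X\rangle+2\max_{0\preceq M\preceq I}\operatorname{tr}\big(M(X^\top X-I)\big),
$$
which is convex. In the preceding notation,
$$
h_Q(X)=\sum_a\big[2-2s_ac_a+2(s_a^2-1)_+\big].
$$
Every summand is nonnegative. If their sum is at most $1/4$, then $s_ac_a\ge7/8$, so $c_a\ge1/2$ and $s_a\ge7/8$.

As a function of $s_a$, the summand has slope at most $-1$ below $1$ and at least $2$ above $1$. By (4), $\phi(s_a)$ lies between $s_a$ and $1$. The total decrease is thus at least $\sum_a|\phi(s_a)-s_a|\ge\|\phi(X)-X\|$. Finally, multiplying the identities in (4) gives $|\phi(s_a)^2-1|\le\frac{13}{24}|s_a^2-1|$. ∎

We also need the effect of a gradient step on $\nu$. Let $S=P_XU$ with $X\in\mathcal B$ and $\|U\|\le1$. Then
$$
\operatorname{sym}(X^\top S)=\operatorname{sym}\big((I-X^\top X)\operatorname{sym}(X^\top U)\big),
$$
which has nuclear norm at most $1.1\nu(X)$. Expanding the Gram matrix gives, for every $Z$ and $\alpha\ge0$,
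$$
\nu(Z-\alpha S)\le\nu(Z)+2\alpha\big(\|Z-X\|+1.1\nu(X)\big)+\alpha^2.\tag{5}
$$

## B Disagreement recursion and one-step descent

Write $e_k=d(\mathbf X_k)/\sqrt n$. The vector $\widehat X_k-\bar X_k$ is normal to $\mathrm{St}$ at $\bar X_k$, and $D\phi(\bar X_k)$ multiplies normal vectors by $1/3$. The second derivative of $\phi$ is bounded on $\mathcal B$. Averaging Taylor's formula over the nodes gives
$$
\widehat X_{k+1}-\bar X_k=\tfrac13(\widehat X_k-\bar X_k)-\alpha_k\widehat S_k+O(e_k^2).\tag{6}
$$
As in Li and Hu, we use the elementary inequality
$$
\alpha_{k-1-j}\le\sqrt{j+2}\,\alpha_k\qquad(0\le j<k).\tag{7}
$$

### B.1 Proof of Lemma 3.3 in regime (I)

Let $u_k=\|\widehat X_k-\bar X_k\|$ and $v_k^2=n^{-1}\sum_i\|X_{i,k}-\widehat X_k\|^2$, so that $e_k^2=u_k^2+v_k^2$. The matrix $W-\mathbf 1\mathbf 1^\top/n$ annihilates constant stacks. Lemma 3.1 with $Q=\bar X_k$, together with (6), yields
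$$
v_{k+1}\le(1-\mu)e_k+\alpha_k,\qquad u_{k+1}\le u_k/3+Ce_k^2+\alpha_k.
$$
For $V_k=v_k+2u_k\ge e_k$, it follows that
$$
V_{k+1}\le(1-\mu/2)V_k+CV_k^2+3\alpha_k.
$$
Since $V_0=0$ and $\alpha_0\le c\mu^2$, induction gives $V_k\le12\alpha_0/\mu$ and $V_{k+1}\le(1-\mu/4)V_k+3\alpha_k$. By (7),
$$
V_k\le3\alpha_k\sum_{j\ge0}(1-\mu/4)^j\sqrt{j+2}\le C\mu^{-3/2}\alpha_k.\qquad∎
$$

### B.2 Proof of Lemma 3.3 in regime (II)

Define $m_k=\min_{Q\in\rm St}\max_i\sqrt{h_Q(X_{i,k})}$, so that $e_k\le m_k$. Let $\varepsilon,\eta\in(0,1/10]$ be constants chosen below. Take an integer $T\le C_\varepsilon\tau$ with $\sqrt n\lambda^T\le\varepsilon$ and $(3/4)^T\le\varepsilon^2$.

Fix a window $[k,k+2T]$ and put
$$
A=\sum_{t=k}^{k+2T-1}\alpha_t,\qquad M=m_k+4A.
$$
Assume $M\le\eta$.

**Control within the window.** Let $Q$ attain $m_k$. Write
$$
h_{i,t}=h_Q(X_{i,t}),\quad H_t=\max_ih_{i,t},\quad\ell_{i,t}=\|\phi(X_{i,t})-X_{i,t}\|,\quad Z_{i,t}=\sum_jw_{ij}\phi(X_{j,t}).
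$$
If $H_t\le1/4$, Lemma 3.2 gives $h_Q(Z_{i,t})\le\sum_jw_{ij}(h_{j,t}-\ell_{j,t})$. In particular, $\|Z_{i,t}-Q\|\le\sqrt{H_t}$ and $\|Z_{i,t}-X_{i,t}\|\le2\sqrt{H_t}$. Using (5), we obtain
$$
h_{i,t+1}\le\sum_jw_{ij}(h_{j,t}-\ell_{j,t})+8\alpha_t\sqrt{H_t}+2\alpha_t^2.\tag{8}
$$
Hence $\sqrt{H_{t+1}}\le\sqrt{H_t}+4\alpha_t$. By induction, $m_t\le\sqrt{H_t}\le M$ throughout the window.

Unrolling (8) and using $h_{i,t}\ge0$ gives
$$
\sum_{s=k}^{t-1}(W^{t-s}\ell_s)_i\le m_k^2+8AM+2A^2\le3M^2.\tag{9}
$$

**Mixing.** With $W$ acting blockwise,
$$
\mathbf X_t=W^{t-k}\mathbf X_k+\sum_{s=k}^{t-1}W^{t-s}\big(\Phi(\mathbf X_s)-\mathbf X_s\big)-\sum_{s=k}^{t-1}\alpha_sW^{t-1-s}\mathbf S_s.
$$
For $t\ge k+T$, we have $\sum_j|(W^{t-k})_{ij}-1/n|\le\sqrt n\lambda^T\le\varepsilon$. Together with (9), this proves
$$
\|X_{i,t}-\widehat X_k\|\le\Delta:=\varepsilon M+3M^2+A\qquad(k+T\le t\le k+2T).
$$

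**Feasibility.** Put $\nu_t=\max_i\nu(X_{i,t})$ and consider $k+T\le t<k+2T$. The messages $Y_j=\phi(X_{j,t})$ lie within $C\Delta$ of each other. For $Z=Z_{i,t}$,
$$
Z^\top Z-I=\sum_jw_{ij}(Y_j^\top Y_j-I)-\sum_jw_{ij}(Y_j-Z)^\top(Y_j-Z).
$$
Thus $\nu(Z)\le\frac23\nu_t+C\Delta^2$. Also $\|Z-X_{i,t}\|\le C\Delta+0.4\nu_t$ and $\alpha_t\le\min\{\Delta,1/40\}$. Inequality (5) now gives $\nu_{t+1}\le\frac34\nu_t+C\Delta^2$. Consequently,
$$
\nu_{k+2T}\le\varepsilon^2M^2+C\Delta^2\le C\Delta^2.
$$

The distance from any $X$ to $\mathrm{St}$ is at most $\nu(X)$. Using a nearest feasible point to $X_{1,k+2T}$ as the new center gives $m_{k+2T}\le C_1\Delta$, where $C_1$ is independent of $\varepsilon$ and $\eta$. Choose these constants so that $C_1(\varepsilon+3\eta)\le1/4$. With $C_2=C_1+1$, we have proved
$$
m_k+4A\le\eta\quad\Longrightarrow\quad m_{k+2T}\le m_k/4+C_2A.\tag{10}
$$

**Successive windows.** In the window starting at $2Tj$, the steps sum to at most $A_0/\sqrt{j+1}$, where $A_0=2\alpha_0\sqrt{2T}$. In regime (II), we can ensure $(3C_2+4)A_0\le\eta$. Starting from $m_0=0$, induction in (10) gives $m_{2Tj}\le3C_2A_0/\sqrt{j+1}$. For $2Tj\le t<2T(j+1)$, it follows that
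$$
e_t\le m_t\le C\alpha_0\sqrt{T/(j+1)}\le C\min\{\alpha_0\sqrt\tau,\ \tau\alpha_t\}.\qquad∎
$$

### B.3 Proof of Theorem 3.4

By Lemma 3.3, $e_k+\alpha_k$ is uniformly small when $c$ is small. The nearest-point projection is smooth near $\mathrm{St}$, with derivative $P_Q$ at $Q\in\mathrm{St}$. Write $g_k=\operatorname{grad}f(\bar X_k)$, and let $\mathbb E_k$ denote expectation conditional on the past. Assumption 2.1 gives $\mathbb E_k\widehat S_k=g_k+O(e_k)$. Projecting (6) therefore yields
$$
\bar X_{k+1}-\bar X_k=-\alpha_k(g_k+N_k)+R_k,\qquad\|R_k\|\le C(e_k+\alpha_k)^2\le C\Gamma^2\alpha_k^2.
$$
Here $N_k=P_{\bar X_k}(\widehat S_k-\mathbb E_k\widehat S_k)$ satisfies $\mathbb E_kN_k=0$ and $\mathbb E_k\|N_k\|^2\le\sigma^2/(nb)$.

For feasible $Q,Q'$, the normal component of $Q'-Q$ at $Q$ is $-\frac12Q(Q'-Q)^\top(Q'-Q)$. Hence
$$
f(Q')-f(Q)\le\langle\operatorname{grad}f(Q),Q'-Q\rangle+\|Q'-Q\|^2.
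$$
Substitution and Young's inequality give
$$
\begin{aligned}
\mathbb E_kf(\bar X_{k+1})-f(\bar X_k)
&\le-\alpha_k\|g_k\|^2+C\Gamma^2\alpha_k^2\|g_k\|+2\alpha_k^2\Big(\|g_k\|^2+\frac{\sigma^2}{nb}\Big)+C\Gamma^4\alpha_k^4\\
&\le-\frac{\alpha_k}2\|g_k\|^2+\frac{2\alpha_k^2\sigma^2}{nb}+C\Gamma^4\alpha_k^3.
\end{aligned}
$$
Take expectations and sum over $k<K$. The bounds $\sum\alpha_k\ge\alpha_0\sqrt K$, $\sum\alpha_k^2\le\alpha_0^2(1+\log K)$ and $\sum\alpha_k^3\le3\alpha_0^3$ complete the proof. ∎

## C Trapping and threshold proofs

### C.1 Two reductions

**Reduction to the plane.** Write $z=x+\mathrm iy$, and let $g$ be a loss on $\mathbb C$.

- If $p>r$, put $X(z)=[xe_1+ye_{r+1},e_2,\dots,e_r]$ and use the loss $g(X_{11}+\mathrm iX_{r+1,1})$.
- If $p=r$, put $X(z)=\operatorname{diag}\big(\big(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\big),I_{r-2}\big)$ and use the loss $2g\big(\frac{X_{11}+X_{22}}2+\mathrm i\frac{X_{21}-X_{12}}2\big)$.

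In both cases, (1) preserves this affine plane and becomes
$$
z_{i,k+1}=\sum_jw_{ij}\phi(z_{j,k})-\alpha_ks_i(z_{i,k}),\qquad s_i(z)=\nabla g_i(z)-z\operatorname{Re}\big(\bar z\,\nabla g_i(z)\big).
$$
Here $\phi(z)=z(4-|z|^2)/3$, and a bar on a complex number denotes conjugation. We have $\|X(z)-X(z')\|\ge|z-z'|$.

**Networks of classes.** Partition the nodes into classes of sizes $n_{\mathsf a}$. Let $\Pi$ be a stochastic matrix with $n_{\mathsf a}\Pi_{\mathsf{ab}}=n_{\mathsf b}\Pi_{\mathsf{ba}}$. Set $w_{ij}=\Pi_{\mathsf{ab}}/n_{\mathsf b}$ for $i\in\mathsf a$ and $j\in\mathsf b$. Then $W$ is symmetric and doubly stochastic. Its spectrum is that of $\Pi$ together with zeros. If deterministic losses and initial states are constant on classes, the class states evolve with mixing matrix $\Pi$.

### C.2 The instance

The first two derivatives of all losses below are bounded on $\mathcal B$ by an absolute constant $L_0\ge5$. Dividing the losses by $L_0$ enforces Assumption 2.1 and is equivalent to replacing $\alpha_0$ by $\alpha_0/L_0$. We may therefore analyze the undivided losses with $\alpha_0\le1/100$, changing only constants in the statement.

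Set $\varepsilon=1/200$ and $T=\lceil160/(\varepsilon\alpha_0)^2\rceil$. Let $D$ be the least positive integer such that
$$
2^{D/2}\ge1/\delta',\qquad4T2^{-D}\exp\big(504\delta T+12\alpha_0\sqrt T\big)\le\alpha_T,\tag{11}
$$
and put $m=2^D$. Since $\alpha_0\sqrt T$ is bounded, condition (2) ensures $n\ge4m4^D$.

The classes and their losses are as follows. All nodes start at $z=1$.

| Class | Size | Loss |
|---|---|---|
| $\mathsf o$ (node 1) | $1$ | $x$ |
| $(\ell,\pm)$, $0\le\ell<D$ | $m4^\ell$ | $\varepsilon(x\mp xy/2)$ |
| bulk $\mathsf B$ | the remaining $n_{\mathsf B}$ nodes | $-x$ |

At most $m4^D$ nodes lie outside the bulk, so $n_{\mathsf B}\ge3m4^D$. The average loss is a negative multiple of $x$. Hence $Q=X(1)$ is a global minimizer.

The nonzero off-diagonal entries of $\Pi$ are:

- $1/26$ from $\mathsf o$ to each $(0,\pm)$, and $1/(26m)$ in reverse;
- $4\delta$ from $(\ell,\pm)$ to $(\ell+1,\pm)$, and $\delta$ in reverse, for $\ell<D-1$;
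- $4\delta$ from $(D-1,\pm)$ to $\mathsf B$, and $\delta m4^D/n_{\mathsf B}$ in reverse.

The diagonal completes each row to one. The balance equations hold, and every diagonal entry exceeds $1/2$. Thus all eigenvalues of $\Pi$ are nonnegative.

Delete the row and column $\mathsf B$ from the symmetrized matrix $(\sqrt{\Pi_{\mathsf{ab}}\Pi_{\mathsf{ba}}})$. Row $\mathsf o$ then sums to $12/13+1/(13\sqrt m)\le\lambda$. Each arm row sums to at most $1-\delta$; at level $0$ this uses $1/(26\sqrt m)\le\delta$. Cauchy interlacing gives $\sigma_2(W)\le\lambda$.

Conjugation exchanges the two arms. Therefore the states of $\mathsf o$ and $\mathsf B$, and the network average, are real. The state $x_k$ of $\mathsf o$ obeys (3) with $u_k=\operatorname{Re}\phi(z_{(0,+),k})$.

### C.3 Two invariant regions

The bulk has self-weight at least $37/39$. If its state is at least $1/2$, its next state is at least
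$$
\tfrac{37}{39}\cdot\tfrac58-\tfrac2{39}\cdot1.03-0.21\alpha_k>\tfrac12.
$$
Thus $n\widehat z_k\ge n_{\mathsf B}/2-1.1m4^D>0$, and $\bar X_k=Q$ for all $k$.

Let $\rho_k=\max_i(|z_{i,k}|-1)_+$. By (4), $|\phi(z_{i,k})|\le1+\rho_k/3$, so $\rho_{k+1}\le\rho_k/3+\alpha_k$. Since $\alpha_k\le\sqrt2\alpha_{k+1}$, induction gives $\rho_k\le3\alpha_k$. In particular, $u_k\le1+\alpha_k$.

The right side of (3) increases with $x_k$ on $[-1.1,1.1]$. Consequently,
$$
x_k\le-\tfrac12\quad\Longrightarrow\quad x_{k+1}\le-\tfrac12+\tfrac1{13}\alpha_k-\tfrac34\alpha_k<-\tfrac12.\tag{12}
$$
It remains to show that $x_k\le-1/2$ at some time $k\le T$.

### C.4 The tips follow an isolated node

Let $s_+$ be the projected gradient on the positive arm. On the disk of radius $1.1$, it satisfies $|s_+|\le2\varepsilon$ and is $1$-Lipschitz. Define
$$
v_0=1,\qquad v_{k+1}=\phi(v_k)-\alpha_ks_+(v_k).
$$
Induction using (4) gives $\big||v_k|-1\big|\le10\varepsilon\alpha_k$.

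We first bound the arm moduli from below. Let $q_k$ be the maximum of $(1-|z_{i,k}|)_+$ over arm nodes. Each arm class has self-weight at least $1-5\delta$. While $q_k\le0.1$, we therefore have
$$
q_{k+1}\le q_k/2+11\delta+\alpha_k.
$$
If $\delta\le1/500$, induction gives $q_k\le22\delta+5\alpha_k\le0.1$. Otherwise $q_k\le1<500\delta$. In both cases, the arm states and $v_k$ have modulus at least $1-500\delta-5\alpha_k$.

For unit complex numbers $\omega,\omega'$, we have $|s\omega-t\omega'|^2=(s-t)^2+st|\omega-\omega'|^2$. Moreover, $0\le\phi'(s)\le\phi(s)/s\le\min\{4/3,\,1+(1-s)_+\}$ on $(0,1.1]$. It follows that every arm state $z$ at time $k$ satisfies
$$
|\phi(z)-\phi(v_k)|\le\min\{4/3,\ 1+500\delta+5\alpha_k\}\,|z-v_k|.
$$

Put $E_k=\max_\ell2^{-\ell}|z_{(\ell,+),k}-v_k|$. Within an arm, $\sum_{\ell'}\Pi_{\ell\ell'}2^{\ell'-\ell}\le1+4\delta$. In this weighted norm, the links to $\mathsf o$ and $\mathsf B$ contribute at most $1/m$ and $2^{1-D}$. Subtracting the two recursions gives
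$$
E_{k+1}\le e^{504\delta+6\alpha_k}E_k+3\cdot2^{-D},\qquad E_0=0.
$$
By (11),
$$
|\phi(z_{(0,+),k})-\phi(v_k)|\le\tfrac43E_k\le\alpha_T\qquad(k\le T).\tag{13}
$$

### C.5 Passage through the bottleneck

Write $v_k=|v_k|e^{\mathrm i\theta_k}$, with $\theta_0=0$. The angular component of $-s_+(v_k)$ is
$$
\varepsilon\big(\sin\theta_k+\tfrac12|v_k|\cos2\theta_k\big).
$$
On $[0,\pi]$, the function $\sin\theta+\frac12\cos2\theta$ lies in $[1/2,3/4]$. Hence $\theta_{k+1}-\theta_k\in[\varepsilon\alpha_k/4,\varepsilon\alpha_k]$ as long as $\theta_k\le\pi$. The first index $k_1$ with $\theta_{k_1}>\pi$ therefore satisfies $(\varepsilon\alpha_0)^{-2}\le k_1\le T$.

Put $\beta=\alpha_{k_1}$ and $J=\lfloor100/\sqrt\beta\rfloor$. Since $1/\beta\le2\varepsilon k_1$, we have $J\le10\sqrt{k_1}\le k_1/2$. For $k_1-J\le k<k_1$,
$$
\beta\le\alpha_k\le2\beta,\qquad0\le\pi-\theta_k\le2\varepsilon\beta J\le\sqrt\beta.
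$$
Thus $\operatorname{Re}\phi(v_k)\le-1+\beta$ on this interval, and (13) gives $u_k\le-1+2\beta$.

Suppose that $x_k>-1/2$ throughout the interval, and set $w_k=x_k-1/2$. We use
$$
\tfrac{12}{13}\phi(x)-\tfrac1{13}-x=-\tfrac4{13}(x-\tfrac12)^2(x+1),\qquad1-x^2\ge\tfrac12-2(x-\tfrac12)^2.
$$
Substitution in (3) gives
$$
w_{k+1}-w_k\le-\tfrac2{13}w_k^2+\tfrac2{13}\beta-\tfrac12\beta+2\alpha_kw_k^2\le-\tfrac1{10}(w_k^2+\beta).
$$
For $t$ between $w_k-(w_k^2+\beta)/10$ and $w_k$, we have $t^2+\beta\le3(w_k^2+\beta)$. Therefore $\arctan(w_k/\sqrt\beta)$ decreases by at least $\sqrt\beta/30$ at each step. Its total decrease is at least $J\sqrt\beta/30\ge3.3>\pi$, which is impossible.

Hence $x_k\le-1/2$ for some $k\le T$. Together with Section C.3, this proves Theorem 3.5(a). ∎

### C.6 Failure of stationarity and the optimal cap

*Proof of Theorem 3.5(b).* Give node 1 the $C^2$ sample loss
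$$
x+\zeta\,(x_+)^3y,\qquad\zeta\sim\operatorname{Bernoulli}\big(1/(2bT)\big).
$$
With probability at least $1/2$, all samples in the first $T$ iterations vanish. On this event, the run agrees with (a) through time $T$. The added term vanishes on $\{x<0\}$, so (12) shows that the runs agree forever. The average loss now has angular derivative $1/(2bTn)\ne0$ at $z=1$. Thus $\mathbb E\|\operatorname{grad}f(\bar X_k)\|^2\ge\frac12\|\operatorname{grad}f(Q)\|^2>0$ for every $k$. ∎

*Proof of Corollary 3.6.* Theorem 3.4 gives both lower bounds. For the upper bound, take $\alpha_0=\sqrt{2C\delta/\log n}$, where $C\ge1$ is the constant in (2). If $\alpha_0>1/20$, there is nothing to prove. Otherwise, $\delta'\ge n^{-c}$ implies
$$
\log\frac1{\alpha_0\delta'}\le\tfrac32c\log n+\tfrac12\log\log n.
$$
The stated range of $\lambda$ is nonempty only if $n\ge26^{1/c}$. For sufficiently small $c$, the last display is therefore at most $\log n/(2C)$. Condition (2) holds, so $\alpha_0$ is unsafe. ∎

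## D Proof of the PCA result

Fix $\gamma\in(0,1)$ and write $\phi=\phi_\gamma$. Constants in this appendix may depend on $\gamma$ and on objects already fixed.

Identify $\mathbb R^2$ with $\mathbb C$. A symmetric matrix acts as $\Sigma z=tz+a\bar z$, with $t\in\mathbb R$ and $a\in\mathbb C$. The negative projected gradient of its PCA loss is $\Sigma z-z\operatorname{Re}(\bar z\,\Sigma z)$. At $z=e^{\mathrm i\theta}$, this equals $\mathrm iz\operatorname{Im}(ae^{-2\mathrm i\theta})$.

We first build a directed system and then approximate it by a symmetric one. A *root* has self-weight one and $\Sigma=0$, so it stays at $1$. In Sections D.1–D.3, the notation $o(1)$ refers to $\alpha_0\to0$, uniformly in the node and the time.

### D.1 A pulse

The orthogonal projectors onto $e^{\mathrm i\pi/3}$ and $e^{2\pi\mathrm i/3}$ generate the angular fields $\omega_l(\theta)=\frac12\sin(2l\pi/3-2\theta)$ for $l=1,2$. Denote their flows by $\Psi_l^s$. For $\Lambda>0$, put $R(t)=2\Lambda\sqrt{\max\{t,0\}}$ and define
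$$
\vartheta(x,t)=\Psi_2^{R(t)-R(t-(x-1)_+)}\circ\Psi_1^{R(t-(x-1)_+)-R(t-x)}(0),\qquad0\le x\le2.
$$
This function is uniformly continuous and takes values in $(-\pi/3,2\pi/3)$. It vanishes for $t\le0$ and tends to zero as $t\to\infty$. Write $\vartheta(t)=\vartheta(2,t)$. Since $\vartheta(2)\to2\pi/3$ as $\Lambda\to\infty$, we can fix $\Lambda$ with $\vartheta(2)>\pi/2$.

Let $D=\lceil\Lambda^2/\alpha_0^2\rceil$. Form a chain in which node $j\in\{1,\dots,2D\}$ gives weight one to node $j-1$, where node $0$ is the root. The first $D$ nodes use the first projector, and the others use the second. We claim that
$$
z_{j,k}=e^{\mathrm i\vartheta(j/D,k/D)}+o(1).\tag{14}
$$

Since $|\phi'(1)|=|1-2\gamma|<1$, inequality (7) gives $|z_{j,k}|=1+O(\alpha_k)$. With $l$ the type of node $j$, the phases satisfy
$$
\theta_{j,k+1}=\theta_{j-1,k}+\alpha_k\omega_l(\theta_{j,k})\cos(\theta_{j,k}-\theta_{j-1,k})+O(\alpha_k^2).\tag{15}
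$$
Define $\tilde\theta_{j,k+1}=\Psi_l^{\alpha_k}(\tilde\theta_{j-1,k})$, with zero initial and root values. A sum of at most $2D$ consecutive steps equals the corresponding increment of $R(\cdot/D)$ up to $o(1)$. Hence $\tilde\theta_{j,k}=\vartheta(j/D,k/D)+o(1)$.

By uniform continuity, $\tilde\theta_{j,k}-\tilde\theta_{j-1,k}=o(1)$, so $\tilde\theta$ satisfies (15) up to $o(1)\alpha_k$. The error $E_k=\max_j|\theta_{j,k}-\tilde\theta_{j,k}|$ thus obeys
$$
E_{k+1}\le(1+C\alpha_k)E_k+o(1)\alpha_k.
$$
For each fixed $L\ge4$, this gives $E_k=o(1)$ on $k\le LD$. For $k>LD$, tracing the recursions back to the root shows that both phases are $O(L^{-1/2})$. Letting $L$ grow proves (14). The same tracing shows that, for fixed $\alpha_0$, every chain state tends to $1$.

### D.2 An input that winds once

The function $\vartheta(t)$ is smooth away from $0,1,2$. By Sard's theorem, choose a regular value $\theta^*\in(\pi/2,\vartheta(2))$ different from $\vartheta(1)$. Let $t_-<t_+$ be the first and last times at which $\vartheta=\theta^*$. Then $\vartheta'(t_-)>0>\vartheta'(t_+)$.

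Choose $0<\eta<t_+-t_-$ so small that $\vartheta$ is strictly monotone on $[t_-,t_-+\eta]$ and on $[t_+-\eta,t_+]$. Put $t_0=t_+-t_--\eta$ and
$$
u(t)=\frac{e^{\mathrm i\vartheta(t)}+e^{-\mathrm i\vartheta(t-t_0)}+2|\cos\theta^*|}{2+2|\cos\theta^*|},\qquad0\le t\le\infty.\tag{16}
$$
This is a loop with $u(0)=u(\infty)=1$.

Its imaginary part vanishes only when $\vartheta(t)=\vartheta(t-t_0)$ or when these angles sum to $\pi$. In the latter case, $u(t)>0$. Thus $u(t)\in(-\infty,0]$ exactly when $\vartheta(t)=\vartheta(t-t_0)\ge\theta^*$, which forces $t\in[t_+-\eta,t_+]$.

On that interval, one angle decreases to $\theta^*$ and the other increases from $\theta^*$. They meet once, at a value above $\theta^*$, and $\operatorname{Im}u$ changes sign there. Hence $u$ never vanishes. Its continuous argument $\Theta$, normalized by $\Theta(0)=0$, satisfies $\Theta(\infty)=\pm2\pi$.

Add a second chain with the conjugate projectors, followed by $\lfloor t_0D\rfloor$ nodes with $\Sigma=0$. Average the messages of the two chain ends and the root with the weights in (16). By (14), the resulting input is $u_k=u(k/D)+o(1)$. For fixed $\alpha_0$, we also have $u_k\to1$.

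### D.3 A path that stores the winding

Add $N$ nodes with $\Sigma=0$ and updates
$$
v_j^+=(1-2\kappa)\phi(v_j)+\kappa\phi(v_{j-1})+\kappa\phi(v_{j+1}),
$$
where $\phi(v_0)$ means the root's message and $\phi(v_{N+1})$ means the input. In polar coordinates $(\rho,\theta)$, this map has the form $(\phi(\rho),\theta)+\kappa G$, with $G$ smooth in $(\rho,\theta,u,\kappa)$. For $\kappa>0$, its fixed points solve
$$
\phi(\rho)-\rho+\kappa G_\rho=0,\qquad G_\theta=0.\tag{17}
$$

At $\kappa=0$ and $\rho=\mathbf 1$, the $j$th component of $G_\theta$ is $\operatorname{Im}[e^{-\mathrm i\theta_j}(e^{\mathrm i\theta_{j-1}}+e^{\mathrm i\theta_{j+1}})]$, with end values $1$ and $u$. For input $u(t)$, a solution is $\theta_j=j\omega(t)$, where
$$
N\omega+\arcsin\big(\sin\omega/|u(t)|\big)=\Theta(t).
$$
Put $\omega_0=\arcsin(\frac12\min|u|)\le\pi/6$, and fix $N\ge\max|\Theta|/\omega_0$. The equation has a unique solution in $[-\omega_0,\omega_0]$, continuous on $[0,\infty]$. It satisfies $\omega(0)=0$ and $\omega(\infty)=\pm2\pi/(N+1)$.

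The Jacobian of (17) at this solution is block triangular, with diagonal blocks $-2\gamma I$ and $-L(t)$. Here $L(t)$ is a Dirichlet path Laplacian with positive weights $\cos\omega$ and $|u|\cos(\Theta-N\omega)$. It is uniformly positive definite. For small $\kappa$, the implicit function theorem gives a continuous branch of fixed points $v^*(t)$, within $O(\kappa)$ of these solutions, with $v^*(0)=\mathbf 1$.

Along this branch, the derivative of the update is
$$
\begin{pmatrix}(1-2\gamma)I+O(\kappa)&O(\kappa)\\O(\kappa)&I-\kappa L(t)+O(\kappa^2)\end{pmatrix}.
$$
Young's inequality absorbs the cross terms, so its operator norm is at most $1-c\kappa$ for small $\kappa$. Fix such a $\kappa<1/4$. Neither $N$ nor $\kappa$ depends on $\alpha_0$.

Let $E'_k$ be the distance, in polar coordinates, from the path state to $v^*(k/D)$. While this distance is small,
$$
E'_{k+1}\le(1-c\kappa/2)E'_k+C|u_k-u(k/D)|+\big|v^*((k+1)/D)-v^*(k/D)\big|.
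$$
We have $E'_0=0$. The last two terms are uniformly $o(1)$, and they tend to zero as $k\to\infty$. For every sufficiently small $\alpha_0$, the path therefore converges to $v^*(\infty)$.

Fix such an $\alpha_0$. The directed system converges to a fixed point $z^0$ of its update without gradients. The derivative there is block triangular. The root contributes eigenvalues $1$ and $1-2\gamma$, the chains contribute zeros, and the path contributes a contraction. Thus $1$ is a simple eigenvalue, corresponding to common rotations, and all other eigenvalues lie inside the unit disk.

### D.4 Symmetric weights and perturbed data

Let $\Pi^0$ be the directed mixing matrix. Apart from the simple eigenvalue $1$, its eigenvalues lie in $[0,\lambda_0]$, where
$$
\lambda_0=1-2\kappa+2\kappa\cos\big(\pi/(N+1)\big).
$$
Set $\lambda_\gamma=(1+\lambda_0)/2$.

Order the $M$ nodes outside the path so that the root is first and every chain node follows its predecessor. For an integer $q$, replace the $l$th node by a class of size $q^{M+1-l}$. Keep the path nodes as singletons.

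For each arc $\mathsf a\to\mathsf b$ between distinct classes that are not both in the path, add the reverse weight $\Pi^0_{\mathsf{ab}}n_{\mathsf a}/n_{\mathsf b}\le1/q$. Multiply all off-diagonal weights by $1-q^{-1/2}$, and complete the rows on the diagonal. For large $q$, the resulting matrix $\Pi$ is stochastic and satisfies the balance equations. It tends to $\Pi^0$ as $q\to\infty$. Section C.1 gives a symmetric network with $\sigma_2(W)\le\lambda_\gamma$, whose root class contains a fraction of the nodes tending to one.

Remove common rotations by normalizing the phase of the root. The reduced update without gradients is a contraction on a ball around $z^0$, in a suitable norm. This remains true for large $q$, with a nearby fixed point $z^*$. The gradient term is an $O(\alpha_k)$ perturbation. By (7), a run that is sufficiently close to $z^0$ at a sufficiently late time stays in the ball and is thereafter within $O(\alpha_k)$ of $z^*$.

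Choose that time for the directed run, and then take $q$ large. Continuity over finitely many iterations shows that the symmetric run has this property.

Before removing rotations, the fixed point satisfies $W\Phi(z^*)=e^{\mathrm i\chi}z^*$ for a small $\chi$. Symmetry of $W$ makes $\sum_i\overline{\phi(z_i^*)}(W\Phi(z^*))_i$ real, so $\chi=0$.

In the full $n$-node system, the additional eigenvalues of the derivative are zero, because the range of $W$ consists of class-constant vectors. We may therefore repeat the contraction and finite-time continuity argument there. For all tuples $(\Sigma_i)$ near the constructed one, the run eventually stays within $O(\alpha_k)$ of the circle $\{e^{\mathrm i\psi}z^*\}$. This neighborhood contains a nonempty open set $\mathcal U$ on which $0\prec\Sigma_i\prec2I$.

Rotate $z^*$ so that its average is positive. Taking $\kappa$ small and $q$ large above ensures that the first path node $j$ has phase close to $\pm2\pi/(N+1)$. In particular, $(z_j^*)^2$ is not real, and $z^*$ is not a consensus state.

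### D.5 The limit is not stationary

Fix data in $\mathcal U$, and write $\Sigma_iz=t_iz+a_i\bar z$. For large $k$, let $\psi_k$ be the argument of $\sum_i\overline{\phi(z_i^*)}z_{i,k}$. Put $y_i=e^{-\mathrm i\psi_k}z_{i,k}$. Then $y_i=z_i^*+O(\alpha_k)$ and $\operatorname{Im}\sum_i\overline{\phi(z_i^*)}y_i=0$. Symmetry of $W$ gives
$$
\begin{aligned}
\operatorname{Im}\sum_i\overline{\phi(z_i^*)}(W\Phi(y))_i
&=\operatorname{Im}\sum_i\big[\overline{z_i^*}\,\phi(y_i)-\overline{\phi(z_i^*)}\,y_i\big]\\
&=\gamma\sum_i\big(|z_i^*|^2-|y_i|^2\big)\operatorname{Im}\big(\overline{z_i^*}\,y_i\big)=O(\alpha_k^2).
\end{aligned}
$$
Including the gradient term, we obtain
$$
\psi_{k+1}=\psi_k+\frac{\alpha_k\operatorname{Im}(Ae^{-2\mathrm i\psi_k})}{\sum_i|z_i^*|\,\phi(|z_i^*|)}+O(\alpha_k^2),\qquad A=\sum_ia_i\overline{z_i^*\phi(z_i^*)}.\tag{18}
$$

Let $\widehat a=n^{-1}\sum_ia_i$. The real polynomial $\operatorname{Im}(A\overline{\widehat a})$ in the data is not identically zero, as one sees by taking $a_j=1$ and all other $a_i=0$. Remove its zero set from $\mathcal U$. The remaining set is open and nonempty, and $A\ne0$ on it.

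The zeros of the drift in (18) are isolated and alternately attracting and repelling. Outside any fixed neighborhood of them, the increments eventually have the sign of the drift and size at least $c\alpha_k$. Since $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, the sequence either remains near one repelling zero or is captured near an attracting zero. The neighborhood is arbitrary, so $\psi_k$ converges to a zero $\psi_\infty$.

The stack converges to $e^{\mathrm i\psi_\infty}z^*$, which is not in consensus. Its projected average is $e^{\mathrm i\psi_\infty}$. Since $Ae^{-2\mathrm i\psi_\infty}$ is real and $\operatorname{Im}(A\overline{\widehat a})\ne0$,
$$
\|\operatorname{grad}f(\bar X_\infty)\|=\big|\operatorname{Im}(\widehat a\,e^{-2\mathrm i\psi_\infty})\big|>0.
$$
This proves Theorem 4.1. ∎
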